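\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Equilibrium or Utilitarianism:\\ An Axiomatic Dichotomy for Solutions of Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixed-strategy solutions of finite games with $n\geq 2$ players under four axioms: existence, closed graph, invariance under cloning of actions, and the sure-thing principle for lotteries over games. None of them says that a player prefers more to less. For solutions that satisfy these axioms we prove the following.
\begin{itemize}
\item The solution determines a linear objective for each player, possibly zero, and it consists of $\varepsilon$-Nash equilibria for these objectives, for some fixed $\varepsilon$. If two nonzero objectives point in different directions, it contains \emph{all} exact equilibria in which the players with zero objective use pure strategies. Otherwise it contains all pure maximizers of a single weighted sum of payoffs. This yields the complete list of minimal solutions.
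\item If a strict simultaneous maximizer of all payoffs is always the only solution, then the solution is weighted utilitarian. If the solution is single-valued on a dense set of games, then it maximizes a fixed linear combination of payoffs or, with two players, is minimax play of one.
\item Suppose that outcomes are lotteries over a finite set and no payoffs are given. Under an independence axiom and two nondegeneracy conditions, the solution is the Nash correspondence of uniquely determined expected-utility preferences.
\end{itemize}
\end{abstract}

\section{Introduction}

Nash equilibria are often inefficient and often not unique, so it is natural to ask what could replace them. Babichenko \cite{b} approached this question axiomatically. He showed that invariance under strategic equivalence, together with a weak form of individual rationality, confines a solution to equilibria. He also showed that this invariance is incompatible with always selecting an outcome that is strictly best for everyone.

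These results, and the later characterizations discussed below, assume that players respond in some way to their own payoffs. Someone who looks for an alternative to equilibrium may reject exactly this assumption. In this paper we drop it and ask which solutions remain. We use four axioms.

\begin{itemize}
\item Existence (EX): every game has a solution in mixed strategies.
\item Cloning (CL): duplicating or renaming actions changes nothing.
\item Sure thing (ST): a profile that solves two games also solves every lottery between them.
\item Closed graph (CG): a limit of solutions is a solution.
\end{itemize}
A solution that satisfies all four is called \emph{coherent}. Our results are as follows.

\begin{enumerate}
\item There are exactly two kinds of minimal coherent solutions, and every coherent solution contains one (Theorem \ref{th:main} and Corollary \ref{cor:min}). In the first kind the players jointly maximize one weighted sum of payoffs. In the second kind each player has her own weights, the weights conflict, and the solution is the set of all Nash equilibria for these weights. Players whose weights are zero take arbitrary pure actions.

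\item We determine what efficiency and uniqueness cost. A coherent solution that satisfies the unique simultaneous maximizer axiom of \cite{b} maximizes a fixed nonnegative weighted sum of payoffs in \emph{every} game (Corollary \ref{cor:usm}). Uniqueness on a dense set of games is possible only for joint maximization of a linear objective and for two-player minimax play (Corollary \ref{cor:unique}).

\item We obtain new characterizations of mixed Nash equilibrium. For $n\geq 3$ it is the only coherent solution that is anonymous, ignores the units of each player's payoff, accepts simultaneous maximizers, and rejects some pure profile in some game (Corollary \ref{cor:nash}). It is also the only solution that satisfies (EX), (CL), (ST) and pure individual rationality (Corollary \ref{cor:pir}).

\item The argument does not need payoffs. When outcomes are lotteries over a finite set, coherence, independence and nondegeneracy yield both the players' von Neumann--Morgenstern utilities and equilibrium play with respect to them (Theorem \ref{th:rep}).
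\end{enumerate}

The closest work is that of Brandl and Brandt \cite{bb}, from which we take (CL) and (ST). They call these axioms consequentialism and consistency. They prove that Nash equilibrium is the only solution that satisfies (EX), (CL), (ST) and a rationality axiom: a strictly dominant action receives positive probability. We remove rationality, add (CG), and describe what results. Section \ref{sec:limits} treats the case without (CG). Brandl \cite{br} characterizes correlated and coarse correlated equilibrium, again with a rationality axiom. He notes that maximizing the sum of payoffs satisfies his other axioms. For mixed strategies, our theorem shows that such utilitarian rules are the only alternative to equilibrium among minimal solutions. Three tools in our proofs are borrowed. Averaging over permuted clones comes from \cite[Lemma 1]{bb}. Building games out of simple ones with a unique equilibrium, such as matching pennies and dominance solvable games, is the method of \cite{bb,br}. The decomposition (\ref{eq:dec}) is Hoeffding's \cite{ho}.

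Other characterizations of equilibrium vary the set of players and assume one-person rationality \cite{pt,nprv}, or combine independent games and assume monotonicity in one's own payoffs \cite{sstw}. The derivation of weighted sums from axioms on lotteries goes back to Harsanyi \cite{h} and Myerson \cite{m}, who consider a single social choice and assume a Pareto condition.

\section{Preliminaries}

The set of players is $[n]$, with $n\geq 2$. Player $i$ has a nonempty finite action set $A_i$, and $A=\times_i A_i$. A \emph{game} is a map $u:A\to\R^d$, extended multilinearly to \emph{profiles} $x\in\times_i\Delta(A_i)$. The numbers $n$ and $d\geq 1$ are fixed, while the action sets vary. In the usual case $d=n$ and $u_i$ is the payoff of player $i$. General $d$ is needed in Section \ref{sec:lot}. A \emph{solution} $S$ assigns a set $S(u)$ of profiles to every game. We write $S\subseteq S'$ if $S(u)\subseteq S'(u)$ for all $u$.

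A \emph{cloning} $\phi:B\to A$ is a tuple of surjections $\phi_i:B_i\to A_i$. It sends a profile $y$ on $B$ to the profile $\phi(y)$ of image distributions.

\begin{axiom}
\textbf{Existence (EX)}: $S(u)\neq\emptyset$ for every $u$.
\end{axiom}

\begin{axiom}
\textbf{Cloning (CL)}: for every cloning $\phi$, we have $y\in S(u\circ\phi)$ if and only if $\phi(y)\in S(u)$.
\end{axiom}

\begin{axiom}
\textbf{Sure Thing (ST)}: $S(u)\cap S(u')\subseteq S(\lambda u+(1-\lambda)u')$ for all games $u,u'$ on the same $A$ and all $\lambda\in[0,1]$.
\end{axiom}

\begin{axiom}
\textbf{Closed Graph (CG)}: for every $A$, the set of pairs $(u,x)$ on $A$ with $x\in S(u)$ is closed.
\end{axiom}

Axiom (CL) says that actions matter only through their outcomes. In particular, a player who cannot affect the outcome may be given any action set and any strategy. We use this without further mention. Axiom (ST) says that a behavior which is acceptable whichever way a coin falls is acceptable before the toss. A solution is \emph{coherent} if it satisfies all four axioms. It is \emph{homogeneous} if $S(tu)=S(u)$ for all $t>0$.

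A \emph{weight profile} is a tuple $W=(w_1,\dots,w_n)$, where each $w_i\in\R^d$ is zero or a Euclidean unit vector. Player $i$ is \emph{idle} if $w_i=0$ and \emph{active} otherwise. We call $W$ \emph{conflicting} if two active players have different weights, and \emph{aligned} otherwise. Define
\begin{align*}
NE_W^\varepsilon(u)&=\{x: w_i\cdot u(b_i,x_{-i})\leq w_i\cdot u(x)+\varepsilon\text{ for all } i \text{ and all } b_i\in A_i\},\\
MAX_w(u)&=\{x: w\cdot u(x)\geq w\cdot u(b)\text{ for all } b\in A\}.
\end{align*}
Members of $NE_W:=NE_W^0$ are called \emph{$W$-equilibria}. If $d=n$ and each $w_i$ is the coordinate vector $e_i$, then $NE_W$ is the Nash solution $NE$.

Two actions of a player are \emph{clones} in $u$ if they give the same outcome against every action profile of the others. A strategy is \emph{essentially pure} if all actions in its support are clones. Let $U_w(u)$ be the set of members of $MAX_w(u)$ in which all strategies are essentially pure. Let $N_W(u)$ be the set of $W$-equilibria in which the idle players' strategies are essentially pure. If nobody is idle, then $N_W=NE_W$.

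We need two general facts. For maps $P_i:B_i\to\Delta(A_i)$, let $u^P$ be the game on $B$ given by $u^P(b)=u(P_1(b_1),\dots,P_n(b_n))$.

\begin{lemma}\label{lem:mix}
Let $S$ be coherent and $x\in S(u)$. If $y$ is a profile on $B$ with $\sum_{b\in B_i}y_i(b)P_i(b)=x_i$ for all $i$, then $y\in S(u^P)$.
\end{lemma}

\begin{proof}
It suffices to change the actions of one player $i$ at a time. For a finite set $C$, a map $Q:C\to\Delta(A_i)$ and $z\in\Delta(C)$, call $(Q,z)$ \emph{good} if $(z,x_{-i})$ solves the game in which each $c\in C$ acts as $Q(c)$. By (ST), the maps that are good with a given $z$ form a convex set. By (CL), for a surjection $\phi$, the pair $(Q\circ\phi,z)$ is good if and only if $(Q,\phi(z))$ is. We must show that $(P_i,y_i)$ is good.

\emph{Step 1.} Let $Q$ equal $P_i$ on $B_i$ and the identity on a disjoint copy of $A_i$. We show that $(Q,y_i)$ is good, where $y_i$ is extended by zero.

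Choose rational distributions $P^m(b)\to P_i(b)$ with the same supports as $P_i(b)$. Then $x^m:=\sum_b y_i(b)P^m(b)$ has the support of $x_i$ and tends to $x_i$. So there are $\lambda_m\in(0,1]$ with $\lambda_m\to1$ and $\lambda_m x^m\leq x_i$. Fix $m$, and let $q$ be a common denominator for $P^m$. Choose $f:B_i\times\mathbb{Z}_q\to A_i$ such that $f(b,\cdot)$ takes each value $a$ exactly $qP^m(b)(a)$ times. On $(B_i\times\mathbb{Z}_q)\sqcup A_i$ define, for $k\in\mathbb{Z}_q$,
\begin{align*}
f_k(b,t)&=f(b,t+k), & z(b,t)&=\lambda_m y_i(b)/q,\\
f_k(a)&=a, & z(a)&=x_i(a)-\lambda_m x^m(a).
\end{align*}
Each $f_k$ is onto $A_i$ and sends $z$ to $x_i$, so $(f_k,z)$ is good. The average of the $f_k$ is therefore good with $z$, and it maps $(b,t)$ to $P^m(b)$. Merge the actions $(b,t)$ into $b$. This gives a good pair on $B_i\sqcup A_i$, and these pairs converge to $(Q,y_i)$. Now apply (CG).

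\emph{Step 2.} If $(Q,z)$ is good and $z(c)=0$, then $c$ can be deleted. Indeed, pick $c'\neq c$ and add $m-1$ clones of $c'$ with probability zero. Average over the cyclic permutations of $c$ and these clones, and then merge these $m$ actions. The pair stays good, and $Q(c)$ becomes $\frac1mQ(c)+(1-\frac1m)Q(c')$. By (CG) we may replace $Q(c)$ by $Q(c')$, and then merge $c$ into $c'$.

Deleting the actions of $A_i$ from the pair of Step 1 completes the proof.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $S$ be coherent. Then $S_\infty(u):=\bigcap_{t>0}S(tu)$ is a coherent homogeneous solution, and it contains every profile of a constant game. Moreover, $S(u)\cap S_\infty(g)\subseteq S(u+g)$.
\end{lemma}

\begin{proof}
By (EX) and (CL), every profile solves a constant game. Mixing with the zero game shows that $S(tu)$ decreases in $t$. These sets are compact and nonempty, so $S_\infty$ satisfies (EX). The other axioms pass to the intersection. Finally, a profile in $S(u)\cap S_\infty(g)$ solves $(1-\frac1t)u+\frac1t(tg)$ for all $t\geq1$. Let $t\to\infty$.
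\end{proof}

\section{Coherent Solutions}

\begin{theorem}\label{th:main}
For every coherent solution $S$ there is a unique weight profile $W$ such that $S\subseteq NE_W^\varepsilon$ for some $\varepsilon\geq0$ and the following hold.
\begin{enumerate}
\item[(a)] If $W$ is conflicting, then $S(u)$ contains every $W$-equilibrium of $u$ in which the idle players use pure strategies.
\item[(b)] If $W$ is aligned, with common weight $w$ for the active players, then $S(u)$ contains every pure profile in which the active players jointly maximize $w\cdot u$ given the actions of the idle players. If nobody is active, this means every pure profile.
\end{enumerate}
If $S$ is homogeneous, one can take $\varepsilon=0$.
\end{theorem}

We call $W$ the \emph{weights of $S$}. The theorem shows that a player is idle exactly when $S$ accepts all her pure actions in every game in which only she has a choice. Excluding such players gives the simplest form of the dichotomy.

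\begin{corollary}\label{cor:dich}
Let $S$ be coherent and homogeneous, with no idle player. Then either $S=NE_W$ for a conflicting $W$, or $U_w\subseteq S\subseteq NE_{(w,\dots,w)}$ for a unit vector $w$.
\end{corollary}

Thus equilibrium selection is possible here only when all players pursue the same objective. In that case there are intermediate solutions, which we do not list. An example is the set of profiles at which no group of at most $k$ players can jointly raise $w\cdot u$.

\begin{corollary}\label{cor:min}
The coherent solutions that are minimal under inclusion are exactly the $U_w$ with $w$ a unit vector and the $N_W$ with $W$ conflicting. Every coherent solution contains one of them.
\end{corollary}

For the rest of this section, fix a coherent solution $S$.

\subsection{Restriction to Weighted Equilibria}

For $v\in\R^d$, the \emph{test game} $a_iv$ gives player $i$ the actions $\{0,1\}$, gives every other player the single action $0$, and has outcome $a_iv$. Put
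\[
D_i=\{v: 0\in S(a_iv)\},\qquad C_i=\{v: 0\in S_\infty(a_iv)\}.
\]
The set $C_i$ is a closed convex cone. By Lemma \ref{lem:cone}, $D_i+C_i\subseteq D_i$.

\begin{proposition}\label{pro:upper}
There is a weight profile $W$ with $C_i=\{v:w_i\cdot v\leq0\}$ for all $i$. It satisfies $S_\infty\subseteq NE_W$, and $S\subseteq NE_W^\varepsilon$ for some $\varepsilon\geq0$.
\end{proposition}

\begin{proof}
Let $x\in S(u)$ and $b_i\in A_i$. Apply Lemma \ref{lem:mix} with $P_j(0)=x_j$ for all $j$ and $P_i(1)=b_i$. Then subtract the constant $u(x)$, using Lemma \ref{lem:cone}. We get
\begin{equation}\label{eq:dev}
u(b_i,x_{-i})-u(x)\in D_i.
\end{equation}
The same holds with $S_\infty$ and $C_i$ in place of $S$ and $D_i$.

Given $v$, take $x\in S_\infty(a_iv)$ and put $p=x_i(1)$. Then $(1-p)v$ and $-pv$ belong to $C_i$. So $C_i$ contains $v$ or $-v$. If $C_i=\R^d$, put $w_i=0$. Otherwise, separation gives a unit vector $w_i$ with $w_i\cdot v\leq0$ on $C_i$. If $w_i\cdot v<0$, then $-v\notin C_i$, and so $v\in C_i$. Since $C_i$ is closed, it is the whole half-space. By (\ref{eq:dev}) for $S_\infty$ we obtain $S_\infty\subseteq NE_W$.

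Suppose that $w_i\cdot v$ is unbounded above on $D_i$. Then $D_i+C_i\subseteq D_i$ gives $D_i=\R^d$. Hence $C_i=\R^d$ and $w_i=0$, a contradiction. So (\ref{eq:dev}) gives $S\subseteq NE_W^\varepsilon$ for some $\varepsilon$.
\end{proof}

\subsection{Containment of Utilitarian Behaviors}

Let $J$ be the set of active players and $I$ the set of idle players. In this subsection and the next, $u$ is \emph{accepted at} $x$ if $x\in S_\infty(u)$. It is \emph{free at} $x$ if both $u$ and $-u$ are accepted at $x$. The games accepted at $x$ form a closed convex cone. The free games form a linear space that contains the constants. The operation of Lemma \ref{lem:mix} preserves both properties.

Given $x$, define $(E_iu)(a)=u(x_i,a_{-i})$. By Lemma \ref{lem:mix}, $E_i$ preserves acceptance at $x$. Hence $1-E_i$ preserves freeness at $x$. The $E_i$ are commuting projections, and
\begin{equation}\label{eq:dec}
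u=\sum_{T\subseteq[n]}u_T,\qquad u_T:=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,u.
\end{equation}
We will show that many of these components are free. It is enough to check this in games with two actions per player. For $M\subseteq[n]$, let $o^M$ be the following profile. A player in $M$ has actions $\{-1,1\}$ and mixes uniformly. Every other player has actions $\{0,1\}$ and plays $0$. Write $a^T=\prod_{i\in T}a_i$. At $o^M$ the operator $E_i$ substitutes $a_i=0$ in these monomials.

\begin{lemma}\label{lem:transfer}
Suppose that $a^Tv$ is free at $o^M$ for all $v$ in a subspace $L$. Let $x$ be a profile, on any action sets, with $x_i$ pure for $i\notin M$. If $u_T$ takes values in $L$, then it is free at $x$.
\end{lemma}

\begin{proof}
Write $u_T=\sum_b1_{\{a=b\}}u_T(b)$ and apply the projection that defines $u_T$ to both sides. This expresses $u_T$ as a linear combination of games $\prod_{i\in T}f_i(a_i)\,v$, where $v\in L$, $|f_i|\leq1$, and $f_i$ has mean zero under $x_i$. For $i\notin M$ we may expand further and assume that $f_i$ is the indicator of an unplayed action.

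For $i\in T$, let $P_i(a_i)$ be the distribution with mean $f_i(a_i)$ on the two actions that $i$ has at $o^M$. For $i\notin T$, let $P_i\equiv o_i^M$. Under $x_i$ the average of $P_i$ is $o_i^M$. Lemma \ref{lem:mix} now turns $a^Tv$ into $\prod_{i\in T}f_i(a_i)\,v$.
\end{proof}

By definition, the unilateral deviations of an idle player are unconstrained. The next lemma says that the same is true of all her interactions with other players.

\begin{lemma}\label{lem:idle}
If $T$ contains an idle player, then for every $v$ the game $a^Tv$ on $\{0,1\}^n$ is free at $o^\emptyset=0$.
\end{lemma}

\begin{proof}
Let $j\in T$ be idle and let $R=T\setminus\{j\}$. If $R=\emptyset$, the claim says that $C_j=\R^d$. Otherwise consider the following game $u$. Player $j$ chooses $(k,s)\in[m]\times\{-1,1\}$. Each $i\in R$ chooses a vector $y^i\in\{0,1\}^m$. The other players have one action. The outcome is $s\prod_{i\in R}y^i_k\,v$.

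Let $u$ be accepted at $x$. Fix an index $k$ that $x_j$ chooses with probability at most $1/m$, and fix a sign $s$. For $i\in R$, let $\mu_i$ be the mean of $y^i_k$, and choose $c_i\in\{0,1\}$ with $|c_i-\mu_i|\geq\frac12$. Put $P_i(0)=x_i$ for all $i$, and put $P_j(1)=(k,s)$. For $i\in R$, let $P_i(1)$ draw $y^i$ from $x_i$ and overwrite its $k$th coordinate with $c_i$. By Lemma \ref{lem:mix}, the game $u^P$ on $\{0,1\}^n$ is accepted at $0$.

If $a_j=0$, the overwriting matters with probability at most $1/m$, so $\|u^P(a)-u(x)\|\leq\|v\|/m$. If $a_j=1$, then $u^P(a)=s\prod_{i\in R}(\mu_i+(c_i-\mu_i)a_i)\,v$. Subtract the free game $(1-a_j)u(x)$. For each sign $s$ we obtain an accepted game within $\|v\|/m$ of
\[
s\,a_j\prod_{i\in R}\bigl(\mu_i+(c_i-\mu_i)a_i\bigr)\,v.
\]
Let $m\to\infty$ along a subsequence on which the $\mu_i$ converge and the $c_i$ are constant. These numbers do not depend on $s$, so the limit game is free. Applying $1-E_i$ for each $i\in R$ leaves $a^Tv$ times a nonzero scalar.
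\end{proof}

\begin{proposition}\label{pro:aligned}
Let $W$ be aligned, and let $a^*$ be a pure profile of $u$ as in Theorem \ref{th:main}(b). Then $u$ is accepted at $a^*$.
\end{proposition}

\begin{proof}
Use (\ref{eq:dec}) at $x=a^*$. By Lemmas \ref{lem:transfer} and \ref{lem:idle}, every $u_T$ with $T\cap I\neq\emptyset$ is free. The other components add up to
\[
u(a_J,a_I^*)=u(a^*)+\sum_{c\in A_J,\ c\neq a_J^*}1_{\{a_J=c\}}v_c,\qquad\text{where } w\cdot v_c\leq0.
\]
The sum is empty if $J=\emptyset$. It suffices to show that each of its terms is accepted at $a^*$. For $\delta>0$ consider the game
\[
1_{\{a_J=c\}}v_c-\delta\,|\{i\in J:a_i\neq a_i^*\}|\,w.
\]
Choose $i\in J$ with $c_i\neq a_i^*$. For the weight $w$, the action $a_i^*$ is strictly dominant for $i$. Once she plays it, $a_j^*$ is the only best response of every other $j\in J$. So the active players play $a_J^*$ in every $W$-equilibrium, while the idle players do not affect the outcome. By (EX) and Proposition \ref{pro:upper}, this game is accepted at $a^*$. Let $\delta\to0$.
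\end{proof}

\subsection{Containment of Weighted Equilibria}

When the weights conflict, every active player can be forced to randomize. We show that this removes all constraints on components that involve two or more players.

\begin{proposition}\label{pro:conflict}
Let $W$ be conflicting, and let $x$ be a $W$-equilibrium of $u$ in which the idle players use pure strategies. Then $u$ is accepted at $x$.
\end{proposition}

\begin{proof}
Put $o=o^J$. Let $L_T$ be the subspace of all $v$ for which $a^Tv$ is free at $o$. By Lemma \ref{lem:idle} and the freeness of constants, $L_T=\R^d$ for all $T\subseteq I$.

\emph{Step 1: if $\sum_Ra^Rc_R$ is accepted at $o$ and $T\cap J\neq\emptyset$, then $c_T\in L_T$.}
Applying $E_i$ for $i\notin T$ leaves only the terms with $R\subseteq T$. Put $K=T\cap J$. For $s\in\{-1,1\}^K$, the relabeling $a_i\mapsto s_ia_i$ fixes $o$, so it preserves acceptance. Average over the $s$ with product $1$, and separately over those with product $-1$. The terms with $R\cap J\notin\{\emptyset,K\}$ cancel. So both games
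\[
\sum_{R\subseteq T\cap I}a^Rc_R\ \pm\ a^K\sum_{R\subseteq T\cap I}a^Rc_{K\cup R}
\]
are accepted. The first summand is free, and hence so is the second. Applying $1-E_i$ to it for all $i\in T\cap I$ leaves $a^Tc_T$.

\emph{Step 2: matching pennies.}
For each $i\in J$ choose $r(i)\in J$ with $w_{r(i)}\neq w_i$, and put $p_i=w_i-w_{r(i)}$. Since the two weights are distinct unit vectors,
\[
w_i\cdot p_i>0>w_{r(i)}\cdot p_i.
\]
Let $v\in w_i^\perp$. In the game $a_ia_{r(i)}p_i+a_iv$, the last term affects nobody's best responses. So $i$ and $r(i)$ mix uniformly in every $W$-equilibrium. By (EX) and Proposition \ref{pro:upper}, the game is accepted at $o$. Step 1 gives
\begin{equation}\label{eq:pennies}
p_i\in L_{\{i,r(i)\}}\qquad\text{and}\qquad w_i^\perp\subseteq L_{\{i\}}.
\end{equation}

\emph{Step 3: $L_T=\R^d$ whenever $|T|\geq2$.}
We may assume that $K=T\cap J$ is nonempty. Fix $v\in\R^d$. Let each $i\in T$ choose a sign $\sigma_i$. In addition, for each $k\in K$ let player $r(k)$ choose a sign $\tau_k$. A player's action is the list, possibly empty, of all the signs that she chooses. Define
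\[
g_\delta=\sum_{k\in K}\sigma_k\tau_k\,p_k+\delta\prod_{i\in T}\sigma_i\,v.
\]
Since $r(k)\neq k$, the expected outcome of $g_0$ is $\sum_k\E[\sigma_k]\E[\tau_k]p_k$. A player can change the mean of one of her signs without changing the other means. If $\E[\sigma_k]>0$ in a $W$-equilibrium of $g_0$, then $r(k)$ must set $\E[\tau_k]=-1$. Then $k$ must set $\E[\sigma_k]=-1$, a contradiction. The case $\E[\sigma_k]<0$ is symmetric. So $\E[\sigma_k]=0$ for all $k\in K$ in every such equilibrium. By (EX), (CG) and compactness, for some $\delta>0$ the game $g_\delta$ is accepted at a profile $y$ with $|\E_y[\sigma_k]|<1$ for all $k\in K$.

We now pass to $o$. For $k\in K$, let $\nu_k$ be the difference between the conditional distributions of $y_k$ given $\sigma_k=1$ and given $\sigma_k=-1$. Put $P_k(a_k)=y_k+\eta a_k\nu_k$, which is a distribution for small $\eta>0$. For $i\in T\cap I$, let $P_i(0)=y_i$, and let $P_i(1)$ be a sign different from $\E_y[\sigma_i]$. For $i\notin T$, let $P_i\equiv y_i$. By Lemma \ref{lem:mix}, $g_\delta^P$ is accepted at $o$.

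For every $i\in T$, the mean of $\sigma_i$ under $P_i(a_i)$ is $\E_y[\sigma_i]+\gamma_ia_i$ with $\gamma_i\neq0$. So the last term of $g_\delta$ contributes $\delta\prod_{i\in T}\gamma_i\,v$ to the coefficient of $a^T$ in $g_\delta^P$. The term $\sigma_k\tau_kp_k$ becomes $p_k$ times a function of $(a_k,a_{r(k)})$. It contributes to this coefficient only if $T=\{k,r(k)\}$, and then its contribution lies in $L_T$ by (\ref{eq:pennies}). Step 1 now gives $v\in L_T$.

\emph{Step 4: conclusion.}
Use (\ref{eq:dec}) at $x$. By Lemma \ref{lem:transfer}, all components are free, except possibly the $u_{\{i\}}$ with $i\in J$. For these we have $u_{\{i\}}(a)=u(a_i,x_{-i})-u(x)$. The function $f=w_i\cdot u_{\{i\}}$ is nonpositive and has mean zero, so it vanishes on the support of $x_i$.

The game $u_{\{i\}}-fw_i$ depends only on $a_i$, has mean zero, and takes values in $w_i^\perp$. It is free by (\ref{eq:pennies}) and Lemma \ref{lem:transfer}. The game $fw_i$ is a nonnegative combination of games $-1_{\{a_i=b\}}w_i$ with $x_i(b)=0$. Each of these is accepted at $x$ by (CL), because $-w_i\in C_i$. So all components of $u$ are accepted at $x$, and hence so is $u$.
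\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Existence follows from Propositions \ref{pro:upper}--\ref{pro:conflict}, since $S_\infty\subseteq S$, with equality if $S$ is homogeneous. For any $W$ with the stated properties, $0$ solves the test games $ta_iv$ for all $t>0$ if and only if $w_i\cdot v\leq0$. This determines $W$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:dich} and \ref{cor:min}]
By (CL), ``pure'' may be replaced by ``essentially pure'' in Theorem \ref{th:main}. This gives Corollary \ref{cor:dich}. It also shows that every coherent solution contains a solution from the list in Corollary \ref{cor:min}.

The listed solutions are coherent. Their defining inequalities, and essential purity, are preserved by cloning in both directions, by mixtures of games, and by limits. For the existence of $N_W$, fix actions for the idle players and apply Nash's theorem \cite{n} to the others.

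It remains to show that $S'\subseteq S$ implies $S'=S$ for listed solutions. The test games show that a player who is active in $S$ is active in $S'$ with the same weight. If $S=U_w$, this gives $S'=U_w$. If $S=N_W$, then the weights $W'$ of $S'$ conflict, so $S'=N_{W'}$. Every player who is active in $W'$ mixes between actions that are not clones in a matching pennies game as in Step 2. She therefore cannot be idle in $W$. Hence $W'=W$.
\end{proof}

\section{Further Axioms}

In this section $d=n$. We recall the axioms of \cite{b}, with a weak inequality in (PIR).
\begin{itemize}
\item \textbf{Strategic Equivalence (SE)}: adding a function of $a_{-i}$ to $u_i$ does not change $S(u)$.
\item \textbf{Pure Individual Rationality (PIR)}: $u_i(x)\geq\max_{a_i}\min_{a_{-i}}u_i(a)$ for all $i$ and all $x\in S(u)$.
\item \textbf{Simultaneous Maximizer (SM)}: if $a\in A$ maximizes every $u_i$, then $a\in S(u)$.
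\item \textbf{Unique Simultaneous Maximizer (USM)}: if $a\in A$ is the only maximizer of every $u_i$, then $S(u)=\{a\}$.
\end{itemize}

\subsection{Efficiency and Uniqueness}

Axiom (USM) concerns only games in which the players agree on the best outcome. For a coherent solution it fixes how their payoffs are traded off in all games.

\begin{corollary}\label{cor:usm}
A coherent solution $S$ satisfies (USM) if and only if $U_w\subseteq S\subseteq MAX_w$ for some unit vector $w\geq0$.
\end{corollary}

Call $S$ \emph{densely unique} if, for every $A$, it is single-valued on a dense set of games on $A$.

\begin{corollary}\label{cor:unique}
A coherent solution $S$ is densely unique if and only if there is a unit vector $w$ such that either $U_w\subseteq S\subseteq MAX_w$, or $n=2$ and $S=NE_{(w,-w)}$.
\end{corollary}

Both proofs use the following lemma. We write $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:gap}
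Let $S$ be coherent with weights $(w,\dots,w)$, where $w\neq0$, and suppose that $S\not\subseteq MAX_w$. Then there is a game $g$ on $\{0,1\}^n$ with $g(0)=0$ and $w\cdot g(\mathbf 1)>0$ such that $0\in S(h)$ whenever
\begin{equation}\label{eq:gap}
w\cdot(h(a)-h(0))\leq w\cdot g(a)\qquad\text{for all } a\neq0.
\end{equation}
\end{lemma}

\begin{proof}
Take $x\in S(u)$ and $b\in A$ with $w\cdot u(b)>w\cdot u(x)$. Put $P_i(0)=x_i$, $P_i(1)=b_i$ and $g=u^P-u(x)$. By Lemmas \ref{lem:mix} and \ref{lem:cone}, $0\in S(g)$. Under (\ref{eq:gap}) the profile $0$ maximizes $w\cdot(h-g)$, so $0\in S_\infty(h-g)$ by Proposition \ref{pro:aligned}. Now apply Lemma \ref{lem:cone}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:usm}]
A strict simultaneous maximizer is the only maximizer of $w\cdot u$ for a nonzero $w\geq0$. This proves the ``if'' part.

Assume (USM). If all coordinates of $v$ are positive, then $0\notin S(a_iv)$, so $w_i\cdot v>0$. Thus every $w_i$ is nonzero and nonnegative. Consider a $2\times2$ game between two players, in which the others have one action. Let the outcomes be $0$ and $\mathbf 1$ on the diagonal and $-\mathbf 1$ off it. Both diagonal profiles are $W$-equilibria, and (USM) rejects one of them. By Theorem \ref{th:main}, all weights equal some $w$, and $U_w\subseteq S$.

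Suppose that $S\not\subseteq MAX_w$. Let $h(0)=0$, $h(\mathbf 1)=\eta\mathbf 1$, and $h(a)=-\mathbf 1/\eta$ for all other $a$. For small $\eta>0$ this game satisfies (\ref{eq:gap}). So $0\in S(h)$, which contradicts (USM).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
For the ``if'' part, the function $w\cdot u$ has a single maximizer for a dense set of games. Also, the matrix games in which both players have a unique optimal strategy are dense among the matrix games of each size \cite{bks}.

Assume that $S$ is densely unique. If $w_i=0$, or if $w_i\cdot v>0$ for some $v\in D_i$, then $D_i+C_i\subseteq D_i$ shows that $D_i$ contains a neighborhood of $0$. Both actions of $i$ are then solutions in an open set of games on the action sets of the test game. This is impossible. So all players are active, and $S\subseteq NE_W$ by (\ref{eq:dev}).

Let $W$ be aligned, so that $U_w\subseteq S$, and suppose that $S\not\subseteq MAX_w$. The games $h$ that satisfy (\ref{eq:gap}) strictly and have $w\cdot h(\mathbf 1)>w\cdot h(0)$ form a nonempty open set. Each of them is solved by $0$ and by a maximizer of $w\cdot h$, a contradiction.

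Let $W$ be conflicting, so that $S=NE_W$. Suppose that $v=w_i+w_j\neq0$ for some $i\neq j$. Then $w_i\cdot v>0$ and $w_j\cdot v>0$. The $2\times2$ game $1_{\{a_i=a_j\}}v$ has two strict $W$-equilibria, and so do all nearby games. Hence $w_i=-w_j$ for all $i\neq j$, which forces $n=2$.
\end{proof}

\subsection{Nash Equilibrium}

A solution is \emph{anonymous} if permuting the players, together with their action sets and payoffs, permutes the solutions accordingly. It is \emph{unit-free} if multiplying one player's payoff by a positive number does not change it.

\begin{corollary}\label{cor:nash}
A coherent solution $S$ equals $NE$ under each of the following conditions.
\begin{enumerate}
\item[(i)] $S$ satisfies (PIR).
\item[(ii)] $S$ is homogeneous, has no idle player, and satisfies (SE) and (SM).
\item[(iii)] $n\geq3$, and $S$ is anonymous and unit-free, satisfies (SM), and rejects some pure profile in some game.
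\end{enumerate}
For $n=2$ the properties in (iii) allow exactly one other coherent solution, $NE_{(e_2,e_1)}$, in which each player maximizes the other's payoff.
\end{corollary}

Nash equilibrium has all of these properties. None of the properties in (iii) refers to a deviation or a best response.

\begin{proof}
(i) By (PIR), $D_i\subseteq\{v:v_i\leq0\}$. Hence $w_i=e_i$, and $S\subseteq NE$ by (\ref{eq:dev}). Theorem \ref{th:main}(a) gives equality.

(ii) For $j\neq i$ and $c\in\R$, the test game $ca_ie_j$ is strategically equivalent to the zero game. So $w_i\cdot e_j=0$, and $w_i=\pm e_i$. By (SM), $C_i$ contains all nonpositive vectors, so $w_i\geq0$. Now apply Corollary \ref{cor:dich}.

(iii) A unit-free solution is homogeneous, and each $C_i$ is invariant under positive diagonal matrices. So $w_i$ has at most one nonzero coordinate, and $w_i\geq0$ by (SM). By anonymity, all players are idle or none is. The first case would make every pure profile a solution. Thus $w_i=e_{\pi(i)}$ for a map $\pi$ that commutes with all permutations of $[n]$. For $n\geq3$ this map is the identity. For $n=2$ it may also be the transposition. Now apply Corollary \ref{cor:dich}.
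\end{proof}

\section{Games without Payoffs}\label{sec:lot}

Let $Z$ be a finite set of at least two outcomes. A \emph{game form} is a map $g:A\to\Delta(Z)$. No preferences over $Z$ are given. A solution now assigns a set of profiles to every game form, and coherence is defined as before. We add two axioms.

\begin{axiom}
\textbf{Independence (IN)}: $S(\lambda g+(1-\lambda)\ell)=S(g)$ for all $\ell\in\Delta(Z)$ and $\lambda\in(0,1]$.
\end{axiom}

In words, the chance that the game is cancelled and replaced by a fixed lottery does not affect play.

\begin{axiom}
\textbf{Nondegeneracy (ND)}: (i) for each player there is a game form in which only she has a choice and one of her pure actions is rejected; (ii) some game form has no pure solution.
\end{axiom}

\begin{theorem}\label{th:rep}
A solution on game forms is coherent and satisfies (IN) and (ND) if and only if there are nonconstant functions $w_1,\dots,w_n:Z\to\R$, not all positive affine transformations of one another, such that
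\[
S(g)=NE(w_1\cdot g,\dots,w_n\cdot g)\qquad\text{for every } g.
\]
Each $w_i$ is unique up to a positive affine transformation.
\end{theorem}

\begin{proof}
Identify $\{v\in\R^Z:\sum_zv(z)=0\}$ with $\R^d$, and let $\ell_0$ be the uniform lottery. Given $S$ that satisfies the axioms, put $S'(u)=S(\ell_0+tu)$ for any $t>0$ for which $\ell_0+tu$ is a game form. By (IN) this does not depend on $t$. One value of $t$ serves for any bounded set of games, so $S'$ is coherent. It is also homogeneous, and $S(g)=S'(g-\ell_0)$.

By (ND)(i), no player is idle. By (ND)(ii), $S'$ contains no $U_w$. So Corollary \ref{cor:dich} gives $S'=NE_W$ with $W$ conflicting. Every nonconstant utility has exactly one positive affine transformation that is a unit vector with coordinate sum zero. The representation and its uniqueness therefore follow from Theorem \ref{th:main}.

Conversely, a solution of the stated form is coherent by Nash's theorem, and it satisfies (IN). Nonconstant utilities give (ND)(i). The matching pennies game in Step 2 of Proposition \ref{pro:conflict}, scaled down and added to $\ell_0$, gives (ND)(ii).
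\end{proof}

\section{Discontinuous and Correlated Solutions}\label{sec:limits}

\subsection{Dropping the Closed Graph Axiom}

We return to $d=n$. The containment in Theorem \ref{th:main} can fail without (CG). Let $\theta:\R\to\R$ be a nonzero additive function with $\theta(1)=0$. Let $\rho(u)$ be the largest value of $u_1(a_1,a_{-1})-u_1(a_1',a_{-1})$, and put
\[
S(u)=\Bigl\{x:\ \sum_{a_1}\theta(x_1(a_1))\,u_1(a_1,x_{-1})\geq\rho(u)\Bigr\}.
\]
Additivity of $\theta$ gives (CL), and convexity of $\rho$ gives (ST). There is $p\in(0,1)$ with $\theta(p)\geq1$. Taking actions that attain $\rho(u)$, and mixing $a_1$ and $a_1'$ with probabilities $p$ and $1-p$, gives (EX). But the test game $a_1e_1$ has no pure solution, so $S$ contains no $U_w$ and no $N_W$.

The theorem does hold after taking a closure. Say that $(\phi,z)$ \emph{covers} $x$ if $\phi$ is a cloning and $\phi(z)=x$. Let $x\in\overline S(u)$ if for every $\delta>0$ there are a cover $(\phi,z)$ of $x$ and a game $h$ with $z\in S(h)$ and $\|h-u\circ\phi\|_\infty\leq\delta$. Clearly $S\subseteq\overline S$.

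\begin{proposition}\label{pro:closure}
If $S$ satisfies (EX), (CL) and (ST), then $\overline S$ is coherent. Hence Theorem \ref{th:main} applies to $\overline S$.
\end{proposition}

\begin{corollary}\label{cor:pir}
Nash equilibrium is the only solution that satisfies (EX), (CL), (ST) and (PIR).
\end{corollary}

\begin{proof}[Proof of Proposition \ref{pro:closure}]
Any two covers $(\phi,z)$ and $(\phi',z')$ of $x$ have a common cover. Its actions for player $i$ are the pairs $(c,c')$ with $\phi_i(c)=\phi_i'(c')$, and it draws $c$ and $c'$ independently given this common image. It follows that $\overline S$ inherits (CL) and (ST). It also satisfies (EX), and $\{u:x\in\overline S(u)\}$ is closed for each $x$.

We next show that $\overline S$ satisfies the conclusion of Lemma \ref{lem:mix}. Again we change one player $i$ at a time. Suppose first that $x\in S(u)$. Let $C$ be the set of tuples $(b,\alpha_1,\dots,\alpha_m)\in B_i\times A_i^m$ in which the empirical distribution of the $\alpha_k$ is within $2/m$ of $P_i(b)$ in every coordinate. For each $b$, partition $\R/\mathbb{Z}$ into half-open arcs of lengths $P_i(b)(a)$, labeled by $a\in A_i$. For any point $t$, the labels of the points $t+k/m$ form a tuple whose error is at most $1/m$. Changing one entry keeps this tuple in $C$. So all coordinate projections of $C$ are onto.

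Let $z\in\Delta(C)$ be the distribution of this tuple when $b$ is drawn from $y_i$ and $t$ is uniform. Each projection $\alpha_k$ sends $z$ to $x_i$. By (CL) and (ST), the profile $(z,x_{-i})$ solves the average of the $m$ corresponding clonings of $u$. This average is within $O(1/m)$ of the cloning of $u^P$ along the projection $b$. Hence $y\in\overline S(u^P)$.

Now let $x\in\overline S(u)$, and take $\phi$, $z$ and $h$ for a given $\delta$. Define $P'$ by following $P$ with the conditional distributions of $z$ on the fibers of $\phi$, chosen arbitrarily on null fibers. Under $y$ the average of $P'$ is $z$. The construction above, carried out for all players at once with the same $m$, gives $y\in\overline S(h^{P'})$. Since $\|h^{P'}-u^P\|_\infty\leq\delta$, we get $y\in\overline S(u^P)$.

Finally, let $x^k\in\overline S(u^k)$ and $(u^k,x^k)\to(u,x)$. Choose $\lambda_k\in[0,1]$ with $\lambda_k\to1$ and $\lambda_kx_i\leq x_i^k$ for all $i$. Put $P_i^k(a_i)=\lambda_k\delta_{a_i}+x_i^k-\lambda_kx_i$, where $\delta_{a_i}$ is the point mass at $a_i$. Under $x_i$ the average of $P_i^k$ is $x_i^k$. So $x\in\overline S((u^k)^{P^k})$, and these games converge to $u$. This proves (CG).
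\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pir}]
Both sides of the inequality in (PIR) are unchanged by cloning and are $1$-Lipschitz in the game. So $\overline S$ satisfies (PIR), and $S\subseteq\overline S=NE$ by Corollary \ref{cor:nash}(i). In particular, $S$ gives positive probability to strictly dominant actions. By \cite[Theorem 1]{bb}, the only solution with this property that satisfies (EX), (CL) and (ST) is $NE$.
\end{proof}

\subsection{Allowing Correlation}

The dichotomy depends on independent mixing. Let $n=2$. For correlated strategies $x,\beta\in\Delta(A)$, with marginals $x_i$ and $\beta_i$, put
\[
F(x,\beta)=u_1(x)-\tfrac12u_1(\beta)-2u_1(\beta_1,x_2)+\tfrac32u_1(x_1,\beta_2).
\]
Let $S(u)=\{x:F(x,\beta)\geq0\text{ for all }\beta\}$. This solution satisfies (CL), (ST) and (CG). For every $\beta$, the choice $x=\frac12(\beta+\beta_1\otimes\beta_2)$ gives $F=0$, so (EX) follows from the minimax theorem.

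If $x\in S(u)$ is a product distribution, then the choices $\beta=(b_1,x_2)$ and $\beta=(x_1,b_2)$ show that $x$ is a saddle point of $u_1$. For $u_1=a_1a_2$ on $\{-1,1\}^2$, the only saddle point is the uniform profile, and it has $F=-\frac12$ at $\beta=(1,1)$. So this game has no product solution, and $S$ contains none of the solutions in Corollary \ref{cor:min}. We leave the classification of minimal correlated solutions open.

\end{document}
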